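# Auxiliary Neurons and the Optimal Cost of a Quartic Interaction in Neural Network Field Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many binary auxiliary neurons are needed to generate a local quartic interaction in a regulated neural network field theory. The anti-de Sitter construction of Ageev, Ageeva and Bernakevich uses $K$ neurons per bulk cell and leaves corrections of order $K^{-1/2}$, or $K^{-1}$ in a refined version. We show that, for large $K$, suitable couplings and biases cancel every higher vertex up to degree $cK$. They reproduce the bare quartic measure on $n$ cells with total variation error at most $Cne^{-cK}$, where $c,C$ are absolute constants.

This rate is optimal up to the constant in the exponent. If the cell readouts have nondegenerate covariance and $\varepsilon$ is sufficiently small, every Gaussian–Bernoulli restricted Boltzmann machine with error $\varepsilon$ has at least $cn\log(1/\varepsilon)$ hidden neurons. Nonlocal couplings and arbitrary quadratic compensators are allowed. Without biases, order $\varepsilon^{-2}$ neurons are necessary at fixed regulator.

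## 1 Introduction

In neural network field theory (NN–FT), a measure on fields is induced by an architecture and a distribution of its parameters [1]. Free theories arise from wide networks, and a prescribed interaction can be imposed by reweighting the parameters [2]. Recent work has examined finite-width errors [3], the constructive $\phi^4_2$ limit [4], and obstructions to representing lattice $\phi^4$ theory by sums of independent neurons [5].

Ageev, Ageeva and Bernakevich [6] built such a representation for a massive scalar on Euclidean anti-de Sitter space and its boundary operators. They also generated the interaction from simpler variables. Binary neurons couple linearly to the field in each bulk cell, as in a restricted Boltzmann machine [7]. Summing over them gives a $\log\cosh$ potential, whose quadratic part is removed by a compensator. With $K$ identical neurons, a sextic term of order $K^{-1/2}$ survives. A three-valued variant leaves an octic term of order $K^{-1}$. A convexity argument in [6] excludes an exact quartic, but gives no lower bound on the error.

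Related approximation results do not settle the optimal rate. The bounds of [8] concern binary visible variables, and those of [9] give algebraic rates for deep belief networks. Ma, Wu and Yang [10] determine how many components a one-dimensional Gaussian mixture needs. A machine with $M$ neurons, however, has $2^M$ strongly constrained components. Kuperberg [11] matches linearly many moments of the uniform law by a sum of binary variables, using identities special to that law.

The first result below is a construction. For large $K$, at most $K$ biased binary neurons produce an even convex potential that agrees with the quartic to Taylor order $cK$. For the bare theory on $n$ cells it gives
$$
d_{\rm TV}(\mathcal P_{\rm aux},\mathcal P_{\rm quartic})\le Cn\,e^{-cK},\tag{1.1}
$$
uniformly in the features, the coupling and the regulators. The same bound holds with bounded rescaled mass counterterms on ferromagnetic lattices with equal cell volumes. In both cases a population $K=O(\log n)$ makes the error vanish as the cells are refined, whereas [6] takes $K\to\infty$ first.

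The second result is a converse. For nondegenerate readouts and sufficiently small $\varepsilon$, any $M$ binary neurons without mutual couplings that achieve error $\varepsilon$ satisfy
$$
M\ge c\,n\log(1/\varepsilon).\tag{1.2}
$$
Each neuron may couple to all cells. The optimal total population is therefore $\Theta(n\log(1/\varepsilon))$ as $\varepsilon\to0$, with absolute constants.

The third result shows that biases are essential. Without them, order $\varepsilon^{-2}$ neurons are needed for a fixed nondegenerate target, so the rate $K^{-1/2}$ of [6] is optimal in its own class.

Two of our methods have classical sources. The construction uses the fixed-point approach to equal-weight quadrature of Bondarenko, Radchenko and Viazovska [12] and of Kane [13]. It resembles the screening of a field by point charges on a closed curve [14]. The new difficulties are that each neuron carries an infinite string of charges, and that the potential must stay confining on the whole real line. The lower bound turns closeness on the real axis into a zero-free region, as in stability proofs for Cramér's decomposition theorem [15].

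All statements concern finite regulators, and the constants are not optimized. Section 2 constructs the potential, and Section 3 treats the field measure and its observables. Section 4 proves the lower bounds, and Section 5 lists what remains open. The complex-analytic estimates are proved in Appendix A.

## 2 Quartic interactions from biased auxiliary neurons

### 2.1 Compensated auxiliary neurons: a review

At fixed hidden features, the field $\phi(X)$ of [6] is linear in finitely many output weights with standard Gaussian law $\mu_0$. The bulk region is divided into cells $A=1,\dots,n$, with reference points $Y_A$ and volumes $v_A$. In terms of the rescaled readouts
$$
\varphi_A=(\lambda v_A/4!)^{1/4}\,\phi(Y_A),
$$
the target interaction is $\sum_A\varphi_A^4$.

Attach variables $\sigma_j=\pm1$ to a cell, with weight $\exp[\sum_j\sigma_j(g_j\varphi_A+b_j)-\kappa\varphi_A^2/2]$. Summing over them gives a constant times $e^{-W(\varphi_A)}$, where
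$$
W(s)=\frac\kappa2s^2-\sum_j\log\frac{\cosh(g_js+b_j)}{\cosh b_j}.\tag{2.1}
$$
The two measures to be compared are
$$
d\mathcal P_{\rm aux}\propto e^{-\sum_AW(\varphi_A)}d\mu_0,\qquad d\mathcal P_{\rm quartic}\propto e^{-\sum_A\varphi_A^4}d\mu_0.\tag{2.2}
$$

The main construction of [6] has equal $g_j$ and $b_j=0$. Its three-valued neuron is a pair of oppositely biased binary neurons, since $2\cosh(t+b)\cosh(t-b)=\cosh2t+\cosh2b$. Both are therefore of the form (2.1).

### 2.2 A quartic potential with exponentially small error

**Result 1.** *There are absolute constants $c,C>0$ such that, for every $K\ge C$, some even potential (2.1) with at most $K$ neurons satisfies*
$$
W(s)=s^4+O(s^{2m+4})\quad(s\to0),\quad\text{for an integer } m\ge cK,\tag{2.3}
$$
$$
|W(s)-s^4|\le e^{-cK}\quad\text{for } |s|\le L:=cK^{1/4},\tag{2.4}
$$
$$
W''(s)\ge c\min(s^2,\sqrt K)\quad\text{for all real } s.\tag{2.5}
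$$

We construct $W$ with $O(m)$ neurons for every large $m$. We start from a continuous population that is nearly correct, and then replace it by individual neurons for which the cancellations are exact.

**Neurons as points of the half-plane.** To $z=x+iy$ with $y>0$ we assign the coupling $g=\pi/(2y)$ and the bias $-gx$. Set
$$
k_z(t)=\partial_t^2\log\cosh g(t-x)=g^2\operatorname{sech}^2g(t-x)=-\sum_{j\in2\mathbb Z+1}\frac1{(t-x-ijy)^2}.
$$
For $\xi\in\mathbb R^m$ let $\mathcal Lf=\sum_{l=1}^m\xi_l\,[t^{2l}]f$, where $[t^{2l}]f$ denotes a Taylor coefficient at zero. Then
$$
F(z):=\mathcal Lk_z=\sum_{j=1,3,5,\dots}u(x+ijy),\qquad u=2\operatorname{Re}r,\qquad r(z)=-\sum_{l=1}^m\frac{(2l+1)\xi_l}{z^{2l+2}}.\tag{2.6}
$$

**A continuous population.** Let $R$ be a large absolute constant, and put
$$
\theta=R^{-3},\qquad\eta=R^{-5/2},\qquad y_0=m^{-1/10}.
$$
The density $y\,dx\,dy$ on a rectangle produces
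$$
\int_0^Ry\,dy\int_{-R}^Rk_z(t)\,dx=R\,\Psi(t/R),\qquad
\Psi(t)=\frac\pi2\int_0^1\Big[\tanh\frac{\pi(1+t)}{2y}+\tanh\frac{\pi(1-t)}{2y}\Big]dy.\tag{2.7}
$$
On the real line, $\Psi$ is even and takes values in $(0,\pi)$. Differentiation shows that it decreases strictly for $t>0$ and that $\Psi_2:=-\Psi''(0)/2>0$. Hence
$$
\Psi(0)-\Psi(t)\ge c\min(t^2,1).\tag{2.8}
$$
Our target is $T(t)=-\Psi_2t^2/R$, the quadratic term of $R\Psi(t/R)$.

Write $h(x)=1-x^2$. Define the lens $D_\tau=\{|x|<1,\ |y|<\tau h(x)\}$, its upper boundary $\Gamma_\tau$, and the region $E=\{y>0\}\setminus D_{2\theta}$. We remove a thin lens from the rectangle and add an arc inside it:
$$
d\rho=y\,dx\,dy\,\big|_{E\cap\{|x|<R,\ y<R\}}+\theta^2h(x)^2\,dx\,\big|_{\Gamma_\theta}.
$$
The area part controls the potential at large field. The arc controls the high Taylor coefficients.

Let $\rho'$ be the restriction of $\rho$ to $y\ge y_0$. Since $y\int_{\mathbb R}k_z(t)\,dx=\pi$, the deleted area contributes at most $\pi(2\theta+y_0)$ to (2.7). The arc contributes at most $\frac{\pi^2}4\int\operatorname{sech}^2(\pi x/2\theta)\,dx=\pi\theta$. Therefore
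$$
\Big|\int k_z(t)\,d\rho'-R\Psi(t/R)\Big|\le\pi(3\theta+y_0),\qquad t\in\mathbb R.\tag{2.9}
$$

**Three estimates.** Appendix A proves the following for sufficiently large $R$ and then sufficiently large $m$. First, $\|\xi\|:=\int|F|\,d\rho$ is a norm, and
$$
\Big|\int F\,d\rho-\mathcal LT\Big|\le\frac\eta4\|\xi\|.\tag{2.10}
$$
Second, on $E^+:=E\cup\{y>0,\ \theta h(x)\le y_0\}$,
$$
y|F|+y^2|\nabla F|\le Cm^{1/20}\|\xi\|.\tag{2.11}
$$
Third, the variation of $F$ along $\Gamma':=\Gamma_\theta\cap\{y\ge y_0\}$ obeys
$$
\int_{\Gamma'}|dF|\le C_1m\|\xi\|.\tag{2.12}
$$
Here $C$ and $C_1$ depend only on $R$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $\xi$. The measure $\rho-\rho'$ is carried by $E^+$, so (2.11) gives
$$
\int|F|\,d(\rho-\rho')\le Cm^{1/20}y_0\|\xi\|=o(1)\|\xi\|.\tag{2.13}
$$

**From densities to individual neurons.** Put $\Lambda=4C_1/\eta$ and
$$
d\nu_\xi=\Lambda m\,(1+\eta\tanh F)\,d\rho'.
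$$
We round $\nu_\xi$ to a multiset $Z(\xi)$ of $O(m)$ points. Write $\{a\}$ for the fractional part of $a$, and omit any point at infinite height.

- Cover the area part of $\rho'$ by $O(m^{2/3})$ grid squares of side $m^{-1/3}$, and fix one of its points $x+iy$ in each square. If the area part of $\nu_\xi$ gives a square mass $a$, place $\lfloor a\rfloor$ points at $x+iy$ and one at $x+iy/\{a\}$.
- Suppose the arc $\Gamma'$ has mass $a$ and left endpoint $x_L+iy_0$. Place points where the mass counted from the right endpoint equals $1,\dots,\lfloor a\rfloor$, and one at $x_L+iy_0/\{a\}$.

New points enter from $y=\infty$, where the Taylor coefficients of $k_z$ tend to zero. Hence
$$
\Phi_l(\xi)=[t^{2l}]\Big(\sum_{z\in Z(\xi)}k_z-\Lambda mT\Big),\qquad l=1,\dots,m,
$$
defines a continuous map $\Phi:\mathbb R^m\to\mathbb R^m$.

We now bound the rounding error for $F$. The area part lies above a Lipschitz graph, so two of its points in one square are joined within it by a path of length $O(m^{-1/3})$. By (2.11), moving the mass to the chosen points costs $O(m\cdot m^{-1/3}\cdot m^{1/4})\|\xi\|$. The fractional masses and the raised points cost $O(m^{2/3}\cdot m^{3/20})\|\xi\|$. The remaining error on the arc is at most the variation (2.12). Thus
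$$
\Big|\sum_{z\in Z(\xi)}F(z)-\int F\,d\nu_\xi\Big|\le(C_1+o(1))\,m\|\xi\|.\tag{2.14}
$$
For real $t$ we have $k_z(t)\le Cy^{-2}$ and $|\nabla_zk_z(t)|\le Cy^{-3}$. The same count gives
$$
\sup_{t\in\mathbb R}\Big|\sum_{z\in Z(\xi)}k_z(t)-\int k_z(t)\,d\nu_\xi\Big|=O(m^{29/30}).\tag{2.15}
$$

**Exact cancellation of the vertices.** Note that $\xi\cdot\Phi(\xi)=\sum_{Z(\xi)}F-\Lambda m\,\mathcal LT$ and $F\tanh F\ge|F|-1$. Let $|\rho|$ be the total mass of $\rho$. Equations (2.10), (2.13) and (2.14) give
$$
\xi\cdot\Phi(\xi)\ge\Lambda m\eta\,\Big[\big(\tfrac12-o(1)\big)\|\xi\|-|\rho|\Big].
$$
This is positive on a large sphere, so Brouwer's theorem provides a zero of $\Phi$. Let $Z$ be the corresponding multiset.

Use two oppositely biased neurons for each $z\in Z$, and define
$$
U(t)=\sum_{z\in Z}\log\big[\cosh g(t-x)\cosh g(t+x)\big],\qquad V(t)=\tfrac12U''(0)t^2-U(t)+U(0).
$$
With $\gamma=\Lambda\Psi_2/(6R)$, the equation $\Phi=0$ states that
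$$
\mathcal E(t):=V''(t)-12\gamma mt^2=O(t^{2m+2}).
$$

**Behavior at finite and large field.** All poles of $\mathcal E$ lie outside $D_\theta$. On $\frac34D_\theta$, the partial fraction expansion gives $|k_z|\le C/y$, so $|\mathcal E|\le Cm^2$ there. Let $\psi$ map $\frac34D_\theta$ conformally onto the unit disc, with $\psi(0)=0$. The Schwarz lemma gives $|\mathcal E|\le Cm^2|\psi|^{2m+2}$. Hence, for large $m$,
$$
|\mathcal E(t)|\le t^2e^{-cm},\qquad-\tfrac12\le t\le\tfrac12.\tag{2.16}
$$

For all real $t$, equations (2.9) and (2.15) give
$$
\Big|\frac1{\Lambda m}\sum_{z\in Z}k_z(t)-R\Psi(t/R)\Big|\le\pi\eta R+6\pi\theta+o(1).
$$
The right side is $O(R^{-3/2})+o(1)$. For $|t|\ge\frac12$, equation (2.8) gives $R\Psi(0)-R\Psi(t/R)\ge c/R$, with $c$ independent of $R$. For $R$ large enough we obtain
$$
V''(t)\ge cm,\qquad|t|\ge\tfrac12.\tag{2.17}
$$
Finally set $W(s)=V\big(s/(\gamma m)^{1/4}\big)$, and take $m$ to be the integer part of a small constant times $K$. Then (2.3) holds by construction, and (2.4) and (2.5) follow from (2.16) and (2.17). This proves Result 1.

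## 3 Bulk and boundary observables at finite population

The same potential serves for every cell, coupling and feature realization. We now pass from the potential to the field measure.

**Result 2.** *Let $W$ be the potential of Result 1. The bound $d_{\rm TV}\le Cne^{-cK}$ holds, with absolute constants, in each of the following cases.*

*(i) The bare measures (2.2), for arbitrary linear readouts.*

*(ii) The two lattice measures on $\mathbb R^n$ with action*
$$
S(\varphi)=\tfrac12\varphi^TQ\varphi+\sum_A\big[U(\varphi_A)-\mu_A\varphi_A^2\big],\qquad U=W\ \text{ or }\ U(s)=s^4.
$$
*Here $Q$ is symmetric with nonpositive off-diagonal entries and nonnegative row sums, $\mu_A\le\mu$, and $K\ge C(1+\mu^2)$.*

Consider the event $\mathcal G=\{\max_A|\varphi_A|\le L\}$. By (2.4), the two measures conditioned on $\mathcal G$ are within $2ne^{-cK}$ in total variation. It suffices to show that each gives $\mathcal G^c$ probability at most $Cne^{-cK}$. Both choices of $U$ satisfy (2.5), so
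$$
U'(s)\ge c\sqrt K\,s,\qquad s\ge L/2.\tag{3.1}
$$

**The bare theory.** Marginals of log-concave functions are log-concave [16]. A nonzero readout therefore has density $e^{-U(s)}\chi(s)$, with $\chi$ even and nonincreasing in $|s|$. By (2.4) and (3.1),
$$
\mathbb P(|\varphi_A|>L)\le\frac{\int_L^\infty e^{-U}}{\int_0^1e^{-U}}\le Ce^{-cK}.
$$
A union bound proves (i).

**Mass counterterms.** In case (ii), equation (3.1) gives $U'(s)-2\mu_As\ge\beta:=cK^{3/4}$ for $s\ge L/2$. Take the nondecreasing odd function
$$
\chi(s)=\operatorname{sgn}(s)\big(e^{\beta(|s|-L/2)_+/2}-1\big),\qquad\chi_A=\chi(\varphi_A).
$$
The assumptions on $Q$ imply
$$
\sum_A\chi_A(Q\varphi)_A=\sum_A\Big(\sum_{A'}Q_{AA'}\Big)\varphi_A\chi_A+\sum_{A<A'}|Q_{AA'}|(\varphi_A-\varphi_{A'})(\chi_A-\chi_{A'})\ge0.
$$
Summing the identities $\mathbb E[\chi_A\partial_AS]=\mathbb E[\chi'(\varphi_A)]$ therefore gives
$$
\beta\sum_A\mathbb E|\chi_A|\le\frac\beta2\sum_A\big(\mathbb E|\chi_A|+1\big).
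$$
Hence $\sum_A\mathbb E|\chi_A|\le n$, and Markov's inequality yields $\mathbb P(\mathcal G^c)\le n/(e^{\beta L/4}-1)$. Since $\beta L\ge cK$, this proves (ii).

Case (ii) includes a weighted graph Laplacian with Dirichlet boundary conditions on cells of equal invariant volume. The Wick counterterm has $\mu^2=3K_{\rm stab}$, where $K_{\rm stab}$ is the normalizability bound of [6]. Along any sequence of such lattices with $\mu$ bounded and $n\to\infty$, a population $K=O(\log n)$ makes the distance tend to zero. The two theories then have the same limits in law, whenever either limit exists.

**Correlation functions.** The bound in (i) is uniform in the features, so it survives the quenched average of [6]. At fixed features, bulk fields and regulated boundary operators are linear forms $O_i$ in the output weights. Let $\sigma_i^2$ be their free variances.

Under either measure (2.2), the density of $O_i$ is its free density times an even log-concave function. Its even moments are thus at most the free ones. The Cauchy–Schwarz and Hölder inequalities give
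$$
\big|\langle O_1\cdots O_k\rangle_{\rm aux}-\langle O_1\cdots O_k\rangle_{\rm quartic}\big|\le2\sqrt{(2k-1)!!\;Cne^{-cK}}\;\prod_i\sigma_i.
$$
Moreover, $W\ge0$ and $|W(s)-s^4|\le C_Ks^{2m+4}$ on $\mathbb R$. At fixed $K$ and regulator, the two correlators therefore differ by $O(\lambda^{m/2+1})$ as $\lambda\to0$. The regulated Witten diagram expansion is exact through an order proportional to $K$.

## 4 Lower bounds on the auxiliary population

### 4.1 Arbitrary couplings, biases and compensators

When the readouts have nondegenerate free covariance, their target density is
$$
p(\varphi)\propto\exp\Big[-\tfrac12\varphi^TQ\varphi-\sum_A\varphi_A^4\Big].
$$
We allow any real symmetric $Q$, so mass counterterms are included. The general Gaussian–Bernoulli restricted Boltzmann machine on these variables has density
$$
q(\varphi)\propto\exp\Big[-\tfrac12\varphi^T\Sigma^{-1}\varphi+\beta\cdot\varphi\Big]\prod_{j=1}^M\cosh(w_j\cdot\varphi+b_j).\tag{4.1}
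$$
Normalizability forces the quadratic form to be positive definite. Define
$$
B=\max\Big\{1,\ \|Q\|_{\rm op}^2,\ \max_A\log\mathbb E_pe^{\varphi_A^4/2}\Big\}.
$$
If $Q\ge0$, the log-concavity argument of Section 3 gives $\mathbb E_pe^{\varphi_A^4/2}\le2^{1/4}$, and the last entry can be dropped.

**Result 3.** *There are absolute constants $c,C>0$ such that, if $d_{\rm TV}(p,q)\le\varepsilon$ and $\ell:=\log(1/\varepsilon)\ge CB$, then $M\ge cn\ell$.*

We assign a load to each neuron. We then show that a suitable set of neurons has total load of order $n$, while each of them carries only $O(1/\ell)$.

**The compensator is large.** Expanding the product in (4.1) shows that $q$ is the law of a discrete vector plus an independent $\Xi\sim\mathcal N(0,\Sigma)$. Put $s=(4\ell)^{1/4}$. Shifting a centered Gaussian increases its mass outside $[-s,s]$, so
$$
\mathbb P(|\Xi_A|>s)\le q(|\varphi_A|>s)\le\varepsilon+e^{B-2\ell}\le2\varepsilon.
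$$
The Gaussian tail then gives $s^2/\Sigma_{AA}\ge\ell/2$, and hence
$$
\operatorname{tr}\Sigma\le4n/\sqrt\ell.\tag{4.2}
$$
Call a vector $\mathbf e$ *short* if $\mathbf e^T\Sigma^{-1}\mathbf e=1$ and $|\mathbf e|^2\le40/\sqrt\ell$.

**Continuation to complex fields.** Let $\mathbf e$ be short, $|y|\le\sqrt\ell/50$ and $v=y\mathbf e$. Then $|v|^2\le0.016\sqrt\ell$, and
$$
|q(\varphi+iv)|\le q(\varphi)e^{y^2/2},\qquad
|p(\varphi+iv)|=p(\varphi)\exp\Big[\tfrac12v^TQv+\sum_A(6v_A^2\varphi_A^2-v_A^4)\Big].
$$
Jensen's inequality with weights $v_A^2/|v|^2$, together with $6|v|^2\varphi_A^2\le18|v|^4+\varphi_A^4/2$, gives $\mathbb E_p\exp(6\sum_Av_A^2\varphi_A^2)\le e^{18|v|^4+B}$. For $B\le\ell/100$ it follows that
$$
\int|p(\varphi+iv)|\,d\varphi\le e^{0.02\ell},\qquad|p(\varphi+iv)|\ge e^{-0.02\ell}p(\varphi).\tag{4.3}
$$
Apply the three-lines theorem to the $L^1$-valued holomorphic function $\zeta\mapsto(q-p)(\cdot+\zeta\mathbf e)$. Its norm depends only on $\operatorname{Im}\zeta$ and is at most $2\varepsilon$ on the real axis. We obtain
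$$
\int|q-p|(\varphi+iy\mathbf e)\,d\varphi\le2e^{-0.49\ell},\qquad|y|\le\sqrt\ell/100.\tag{4.4}
$$

**The total load is of order $n$.** Discard neurons with $w_j=0$, and put
$$
g_j^2=w_j^T\Sigma w_j,\qquad\mathbf e_j=\Sigma w_j/g_j,\qquad s_j=\mathbb E_q\operatorname{sech}^2(w_j\cdot\varphi+b_j).
$$
The load of neuron $j$ is $\pi_j=s_jg_j^2$. Let $J=\mathbb E_q[\nabla\log q\,\nabla\log q^T]$. Averaging the Hessian of $\log q$ gives
$$
J+\sum_js_jw_jw_j^T=\Sigma^{-1}.
$$
Hence $\sum_j\pi_j=n-\operatorname{tr}(\Sigma J)$ and $\sum_j\pi_j|\mathbf e_j|^2\le\operatorname{tr}\Sigma$. By (4.2), the neurons whose $\mathbf e_j$ is not short have total load at most $n/10$.

Next, $\operatorname{tr}(\Sigma J)$ is the sum of $\mathbf e^TJ\mathbf e$ over a basis orthonormal for $\Sigma^{-1}$. Each term is at most $1$. By (4.2), at most $n/10$ basis vectors fail to be short. For a short vector, integration by parts gives
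$$
\|\partial_{\mathbf e}p\|_1^2\le\mathbb E_p(\partial_{\mathbf e}\log p)^2=\mathbf e^TQ\mathbf e+12\sum_A\mathbf e_A^2\,\mathbb E_p\varphi_A^2\le C\sqrt{B/\ell}.
$$
Cauchy's estimate and (4.4) give $\|\partial_{\mathbf e}(q-p)\|_1\le2e^{-0.49\ell}$.

The score $\partial_{\mathbf e}\log q=-\mathbb E[\mathbf e^T\Sigma^{-1}\Xi\mid\varphi]$ has fourth moment at most $3$. By Hölder's inequality,
$$
\mathbf e^TJ\mathbf e\le3^{1/3}\|\partial_{\mathbf e}q\|_1^{2/3}\le\tfrac1{10}
$$
once $\ell/B$ is large enough. Altogether,
$$
\sum_{j:\ \mathbf e_j\text{ short}}\pi_j\ge\frac{7n}{10}.\tag{4.5}
$$

**Each of these loads is small.** Fix a neuron with $\mathbf e=\mathbf e_j$ short, and write $g=g_j$. If $\pi/(2g)>\sqrt\ell/200$, then $\pi_j\le g^2\le C/\ell$. Assume the opposite.

Write $\varphi=\varphi'+t\mathbf e$ with $w_j\cdot\varphi'+b_j=0$, and normalize $d\varphi=d\varphi'dt$. The neuron's factor in (4.1) becomes $\cosh gt$. Let $\bar p$ and $\bar q$ be the marginal densities of $t$. The mean value inequality on unit discs and (4.4) give
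$$
\int|q-p|(\varphi'+\zeta\mathbf e)\,d\varphi'\le2e^{-0.49\ell},\qquad|\operatorname{Im}\zeta|\le\sqrt\ell/200.
$$
At $\zeta=i\pi/(2g)$ the function $q$ vanishes for every $\varphi'$. The second inequality in (4.3) then gives $\bar p(0)\le2e^{-0.47\ell}$. Taking $\zeta=0$ gives $\bar q(0)\le4e^{-0.47\ell}$.

The density $\bar q$ is a mixture of Gaussians of variance one. In particular $\bar q\le(2\pi)^{-1/2}$. The inequality $(t-a)^2\ge a^2/2-t^2$ and Jensen's inequality give
$$
\bar q(t)\le\bar q(0)^{1/2}e^{t^2/2}.
$$
Log-convexity of the other $\cosh$ factors gives $q(\varphi'+\mathbf e)\,q(\varphi'-\mathbf e)\ge e^{-1}q(\varphi')^2\cosh^2g$. Cauchy–Schwarz then yields $\bar q(0)\le1/\cosh g$, so $g\,\bar q(0)^{1/4}\le C$.

Now split the integral $\pi_j=\int\bar q(t)\,g^2\operatorname{sech}^2gt\,dt$ at $|t|=\sqrt\ell/10$. Since $g^2\operatorname{sech}^2gt\le t^{-2}$,
$$
\pi_j\le2g\,\bar q(0)^{1/2}e^{\ell/200}+\frac{100}\ell\le Ce^{-\ell/10}+\frac{100}\ell\le\frac C\ell.
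$$
Together with (4.5), this proves Result 3.

**The factor $n$ in (1.1).** Take $Q=I$ and a machine that factorizes over cells, with at most $K$ neurons per cell and error $\varepsilon\le\frac12$. The affinity $\int\sqrt{pq}\ge1-\varepsilon$ is a product over cells. Some cell therefore has affinity at least $1-2\varepsilon/n$, and hence total variation error at most $2\sqrt{\varepsilon/n}$. Result 3 for that cell gives $K\ge c\log(n/\varepsilon)$ whenever $n/\varepsilon\ge C$. For local architectures, the population required by (1.1) is thus optimal in the worst case, jointly in $n$ and $\varepsilon$.

### 4.2 Neurons without biases

**Result 4.** *Fix $p$ as above. There is $c_p>0$ such that, for all sufficiently small $\varepsilon$, every density (4.1) with $\beta=0$, all $b_j=0$ and $d_{\rm TV}(p,q)\le\varepsilon$ has $M\ge c_p\varepsilon^{-2}$.*

Constants in this subsection depend on $p$. By polar coordinates, some Euclidean unit vector $\mathbf e$ satisfies
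$$
\int_1^2|q/p-1|(\sqrt s\,\mathbf e)\,ds\le C\varepsilon.
$$
There are then four points of $[1,2]$, spaced by $\frac14$, at which $|\log(q/p)|\le C\varepsilon$. Along this ray, with $g_j=|w_j\cdot\mathbf e|$,
$$
\log(q/p)=\sum_jf_j(s)+s^2\sum_A\mathbf e_A^4+(\text{affine in }s),
$$
$$
f_j(s)=\log\cosh(g_j\sqrt s)=\sum_{l=1,3,\dots}\log\Big(1+\frac{4g_j^2s}{\pi^2l^2}\Big).
$$
Termwise differentiation gives $0\le-f_j''\le g_j^4/6$ and $f_j'''\ge c\min(g_j^6,1)$ on $[1,2]$.

The third finite difference at the four points gives $\sum_j\min(g_j^6,1)\le C\varepsilon$. For small $\varepsilon$ this means $\sum_jg_j^6\le C\varepsilon$. The second finite difference gives $\sum_jg_j^4\ge c$. Hölder's inequality yields $c\le M^{1/3}(C\varepsilon)^{2/3}$, which proves Result 4.

The identical neurons of [6] attain this order at fixed regulator, because
$$
0\le\frac{t^4}{12}-\Big(\frac{t^2}2-\log\cosh t\Big)\le\frac{t^6}{45}.
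$$

## 5 Discussion and conclusions

For a fixed nondegenerate regulated theory, the number of binary neurons needed to reach a small error $\varepsilon$ is of order $\varepsilon^{-2}$ without biases and of order $n\log(1/\varepsilon)$ with them. Local couplings attain the second rate, and nonlocal couplings can save only an absolute constant factor. The cancellation of the sextic term found in [6] extends to linearly many vertices while the potential remains convex.

Several questions remain. The neurons come from a fixed-point argument with very large constants, so we provide neither practical parameter values nor the best constant in the exponent. For nonlocal machines at fixed $\varepsilon$ and growing $n$, our bounds differ by a factor $\log n$. Couplings between auxiliary neurons are outside the scope of Result 3. Finally, Result 2 transfers limits in law from the quartic theory to the auxiliary theory, but does not prove that those limits exist.

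## A Estimates for the dual functions

We prove (2.10)–(2.12) in the notation of Section 2.2. Sums over $j$ run over positive odd integers. Put
$$
\|\xi\|_0=\int_E|u|\,y\,dx\,dy,\qquad d(z)=\min(|z-1|,|z+1|).
$$
The first quantity is a norm, and it is finite because $r=O(z^{-4})$ at infinity. In A.1 and A.2, constants without a subscript are independent of $R$ and $m$.

### A.1 Bounds away from the lens

For $u$ harmonic on a disc $\mathbb D$ of radius $s$, the Hardy–Littlewood inequality [17, Section 9] states that $\sup_{\frac12\mathbb D}|u|^{1/3}\le Cs^{-2}\int_{\mathbb D}|u|^{1/3}$. We also have $\int_{\mathbb D}|y|^{-1/2}\le Cs^{3/2}$. Hölder's inequality and the interior gradient estimate give, at the center $z$ of any disc avoiding the origin,
$$
|r'(z)|\le Cs^{-4}\int_{\mathbb D}|u|\,|y|.\tag{A.1}
$$

For $\tau_0\in\{1,3\theta\}$ define
$$
N_{\tau_0}(s)=\sup\{|r(z)|:z\notin D_{\tau_0},\ d(z)\ge s\},\qquad \widetilde N(s)=\sup\{|r'(z)|:z\notin D_{\tau_0},\ d(z)=s\}.
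$$
If $z\notin D_{\tau_0}$, a disc of radius $c_{\tau_0}d(z)\le d(z)/2$ about $z$ avoids $D_{2\tau_0/3}\supset D_{2\theta}$. By (A.1), $s^4\widetilde N(s)$ is at most $C_{\tau_0}$ times the integral of $|u||y|$ over $\{s/2<d<2s\}\setminus D_{2\theta}$. Since $u$ is even in $y$, integration gives $\int_0^\infty\widetilde N(s)s^3ds\le C_{\tau_0}\|\xi\|_0$.

Join $z$ to infinity vertically if $|x|<1$, and radially away from the nearer of $\pm1$ otherwise. This path avoids $D_{\tau_0}$, and $d$ increases along it at rate at least $c_{\tau_0}$. Thus $N_{\tau_0}(s)\le C_{\tau_0}\int_s^\infty\widetilde N$, and
$$
\int_0^\infty N_{\tau_0}(s)\,s^2\,ds\le C_{\tau_0}\|\xi\|_0.\tag{A.2}
$$
In particular $N_1(1)\le C\|\xi\|_0$. The maximum principle and Cauchy's estimates give
$$
|r(z)|\le C|z|^{-4}\|\xi\|_0\quad(|z|\ge2),\qquad|\xi_l|\le C4^l\|\xi\|_0.\tag{A.3}
$$
On $\Gamma_\tau$ we have $d\ge\tau(1-|x|)$, while $h\le2(1-|x|)$. So (A.2) implies
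$$
\int_{-1}^1h^2\,|r(x+i\tau h)|\,dx\le C_{\tau_0}\tau^{-3}\|\xi\|_0,\qquad\tau\ge\tau_0.\tag{A.4}
$$

Without the absolute value inside the integral, there is a bound for all $\tau>0$:
$$
\Big|\int_{-1}^1x^kh^2\,r(x+i\tau h)\,dx\Big|\le C(1+\tau)^{-3}\|\xi\|_0,\qquad k=0,1.\tag{A.5}
$$
For $\tau\ge1$ this follows from (A.4). For $\tau<1$, deform the contour through the arcs $\zeta=x+i\sigma h(x)$, $0\le\sigma\le1$. The argument of $r$ is
$$
\zeta+i\tau h(\zeta)=x(1+2\tau\sigma h)+ih(\sigma+\tau+\tau\sigma^2h),\qquad h=h(x),
$$
which never vanishes. At $\sigma=1$ it lies outside $D_1$ and has $d\ge1-|x|$. Also $|h(\zeta)|\le4h(x)$. Hence (A.2) with $\tau_0=1$ proves (A.5).

### A.2 Accuracy of the continuous population

The map $y\mapsto jy$ sends $E$ into itself, so $\int_E|u(x+ijy)|\,y\le j^{-2}\|\xi\|_0$. By (A.3), the part of $E$ outside the rectangle contributes at most $C\|\xi\|_0/R$ to $\|\xi\|_0$. Since $\sum_{j\ge3}j^{-2}=\pi^2/8-1<\frac14$, for large $R$ we get
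$$
\|\xi\|\ge\tfrac12\|\xi\|_0.\tag{A.6}
$$

The integrand defining $\Psi$ is holomorphic and uniformly bounded for complex $|t|\le\frac12$. Cauchy's estimates and (A.3) give
$$
|\mathcal L[R\Psi(t/R)]-\mathcal LT|\le C\sum_{l\ge2}16^lR^{1-2l}\|\xi\|_0\le CR^{-3}\|\xi\|_0.
$$
The same boundedness lets us apply $\mathcal L$ under the $y$-integral in (2.7). Thus $\mathcal L[R\Psi(t/R)]-\int F\,d\rho=I_{\rm lens}-I_{\rm arc}$, where
$$
I_{\rm lens}=\int_0^{2\theta}y\,dy\int_{2\theta h(x)>y}F\,dx,\qquad I_{\rm arc}=2\theta^2\operatorname{Re}\sum_j\int_{-1}^1h^2\,r(x+ij\theta h)\,dx.
$$
The first expression is an iterated integral. Evaluate its inner integral with the primitive of $r$, which is single-valued and $O(z^{-3})$. Only values on the curves $\Gamma_{2j\theta}$ remain, and the resulting sum and integral converge absolutely. Substituting $y=2\theta h(x)$ and integrating by parts gives
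$$
I_{\rm lens}=4\theta^2\operatorname{Re}\sum_j\int_{-1}^1h^2\,r(x+2ij\theta h)\,(1-4ij\theta x)\,dx.
$$
By (A.5),
$$
|I_{\rm lens}|+|I_{\rm arc}|\le C\theta^2\sum_j(1+j\theta)^{-2}\|\xi\|_0\le C\theta\|\xi\|_0.
$$
With (A.6), the left side of (2.10) is at most $CR^{-3}\|\xi\|$. Since $\eta=R^{-5/2}$, this proves (2.10) for large $R$.

### A.3 Growth near the arc and its endpoints

From now on constants may depend on $R$, and we normalize $\|\xi\|=1$. Write $u=F-\sum_{j\ge3}u(x+ijy)$ on $\Gamma_\theta$ and use (A.4) with $\tau_0=3\theta$. This gives
$$
\int_{-1}^1|u(x+i\theta h)|\,h^2\,dx\le C.\tag{A.7}
$$

In the region between $\Gamma_\theta$ and $\Gamma_{3\theta}$, take $\psi=h\,(y-\theta h)(3\theta h-y)$. It is nonnegative, vanishes on the boundary, and has $|\nabla\psi|\le Ch^2$. Direct differentiation gives $-\nabla^2\psi\ge(2-186\theta^2)h\ge h$. Green's identity for the subharmonic function $\sqrt{u^2+\epsilon}$, followed by $\epsilon\to0$, yields
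$$
\iint|u|\,h\,dx\,dy\le\oint|u|\,|\nabla\psi|\le C.
$$
The last step uses (A.4) and (A.7). Hence $\int_{\mathbb C\setminus D_\theta}|u||y|\le C$.

Let $\delta(z)=\operatorname{dist}(z,D_\theta)$. Apply (A.1), and integrate along outward normal rays of the convex set $D_\theta$, to get
$$
|r'(z)|\le C\delta(z)^{-4},\qquad|r(z)|\le C\delta(z)^{-3}.\tag{A.8}
$$

To bound $r$ inside the lens, define $H=h^{98}(\theta^2h^2-y^2)$ on $D_\theta$ and $H=0$ elsewhere. This function is Lipschitz. In $D_\theta$ it satisfies $\nabla^2H=h^{98}(-2+O(\theta^2))<0$, with an absolute implied constant. Let $G$ be the Green function of $D_\theta$ with singularity $-\log|z|$ at zero. The maximum principle gives $G\le CH$ for $|z|\ge\theta/4$.

By (A.8), $|r((1+1/m)z)|\le Cm^3$ outside $D_\theta$. The pole of $r$ has order at most $2m+2$, so inside $D_\theta$ the same quantity is at most $Cm^3e^{(2m+2)G(z)}$. As $H$ is Lipschitz,
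$$
|r(z)|\le Cm^3e^{CmH(z)},\qquad|z|\ge\theta/2.\tag{A.9}
$$

Now put $s_0=m^{-1/100}$. On the circle $|z-1|=s_0$ we have $mH\le C$, so $|r|\le Cm^3$. Where also $|\arg(1-z)|\ge4\theta$, equation (A.8) gives $|r|\le Cs_0^{-3}$. The remaining arc has harmonic measure at most $4\theta$ from any point with $|z-1|\le s_0/2$. For $\theta\le1/1200$, subharmonicity of $\log|r|$ gives
$$
|r(z)|\le Cm^{3/100+12\theta}\le Cm^{1/25},\qquad|z-1|\le s_0/2.
$$
The same holds at $-1$. Cauchy's estimate then gives $|r'|\le Cm^{1/20}$ for $d\le s_0/4$.

For large $m$, the set $E^+\setminus E$ lies in $\{d\le s_0/4\}$. On $E$ we have $\delta\ge c\,d$. Combining these facts with (A.3) and (A.8),
$$
|r|+|r'|\le Cm^{1/20}(1+y)^{-4}\quad\text{on }E^+.
$$
The set $E^+$ is preserved by $y\mapsto jy$. Summing (2.6), with $\sum_j(1+jy)^{-4}\le C/y$ and $\sum_jj(1+jy)^{-4}\le C/y^2$, proves (2.11).

### A.4 Variation along the arc

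On $\Gamma'$, the terms $j\ge3$ of (2.6) are evaluated in $E$. By the last estimate their total variation is at most $Cm^{1/20}y_0^{-2}=Cm^{1/4}$. It remains to treat the term $j=1$, which is the restriction to real $\zeta$ of
$$
f(\zeta)=r(\zeta+i\theta h(\zeta))+r(\zeta-i\theta h(\zeta)).
$$
We use a localized form of the Riesz–Boas interpolation formula [18].

Divide $\{x:\theta h(x)\ge y_0\}$ into $O(\log m)$ intervals $I$ on which $a/2\le h\le a$, with $a\ge y_0$ dyadic. Let $x\in I$ and $|\zeta-x|\le c_0a$, where $c_0$ is a small constant. Both arguments of $r$ then have modulus at least $\theta/2$. They lie within $C|\operatorname{Im}\zeta|$ of $\partial D_\theta$, in a region where $|\nabla H|\le Ca^2$. By (A.9),
$$
|f(\zeta)|\le Cm^3e^{\omega|\operatorname{Im}\zeta|},\qquad\omega=C_0ma^2,\qquad\omega a\ge m^{7/10},
$$
for a constant $C_0\ge1$.

Choose $\varrho\in[c_0a/2,c_0a]$ with $2\omega\varrho\in\pi\mathbb Z$, and integrate
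$$
\frac{f(x+\zeta)}{\zeta^2\cos2\omega\zeta}\left(\frac{\sin(\omega\zeta/5)}{\omega\zeta/5}\right)^5
$$
around $|\zeta|=\varrho$. On this circle $|\cos2\omega\zeta|\ge ce^{2\omega|\operatorname{Im}\zeta|}$. The integral is therefore at most $Cm^3a^{-1}(\omega a)^{-5}\le Cm^{-1/2}/a$. The residue at zero is $f'(x)$, and the other poles are at $t_l=\pi(l+\frac12)/(2\omega)$. Hence
$$
|f'(x)|\le C\omega\sum_{|t_l|<c_0a}\frac{|f(x+t_l)|}{(l+\frac12)^2}+\frac{Cm^{-1/2}}a.
$$
Integrate over $I$, whose length is $O(a)$. On the $c_0a$-neighborhood $I^*$ of $I$ we have $a/4\le h\le2a$, so
$$
\int_I|f'|\,dx\le Cm\int_{I^*}|f|\,h^2\,dx+Cm^{-1/2}.
$$
The intervals $I^*$ have bounded overlap. Summing and using (A.7) proves (2.12).
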